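# The Sharp Modulus of Continuity of Stopped Cost Functionals Constrained by the Stochastic Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner and Trautwein control the stochastic Navier-Stokes equations until the velocity first leaves a ball of $D(A^\alpha)$, using square integrable controls with values in $D(A^\beta)$. We determine how regular the resulting cost functional can be. We assume that the dimension is $n\in\{2,3\}$, that $n/8<\alpha\le 1/2$ and $0\le\alpha-\beta<1/2$, that the control operator is invertible, and that the initial velocity lies inside the ball. For every linear noise in their class, the modulus of continuity on every ball of controls is at least $c(\log\frac1\varepsilon)^{-\mu}$, where $\mu=\frac{1-2(\alpha-\beta)}{1+2\alpha}$. If $\alpha-\beta>1/4$, the cost functional is even discontinuous on a dense set. If $\alpha-\beta\le1/4$, an explicit noise attains the logarithmic bound, provided that the initial velocity belongs to $D(A^{\alpha+1/4})$ and the target is bounded in time. In particular, the differentiability statements from which their maximum principle is derived fail in this setting, and no noise in the class restores them.

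## 1 Introduction

This paper concerns the regularity of a cost functional used to control fluids whose equations are solvable only locally in time. Let $A$ be the Stokes operator, and let $y$ be the local mild solution of the stochastic Navier-Stokes equations with an adapted control $u$. Benner and Trautwein [2, 3] proposed to minimize

$$
J_m(u)=\frac12\,\mathbb E\int_0^{\tau_m^u}\|A^\gamma(y(t)-y_d(t))\|_H^2\,dt+\frac12\,\mathbb E\int_0^T\|A^\beta u(t)\|_H^2\,dt, \tag{1}
$$

where $\tau_m^u=\inf\{t:\|A^\alpha y(t)\|_H>m\}\wedge T$. A functional of the same type has since been used for third grade fluids [18]. The necessary and sufficient optimality conditions in [3] are derived from the assertion that $J_m$ is twice Fréchet differentiable. That assertion rests on the claim that nearby controls have the same exit time with very high probability.

Exit times are known to be discontinuous at paths that touch the boundary without crossing it, see [1, 13]. In finite dimensions, noise transversal to the boundary is the usual remedy. For Itô processes with bounded drift and a non-characteristic boundary, the expected time to exit is bounded linearly by the distance to the boundary [4]. Lipschitz estimates in mean with respect to the initial point are proved in [5, 7]. Expected exit functionals of finite dimensional diffusions are Fréchet differentiable with respect to bounded feedback drifts under the hypotheses of [14]. In infinite dimensions, differentiable value functions have been obtained on half-spaces [6]. One may therefore hope that a suitable noise makes (1) differentiable, or at least locally Lipschitz continuous. The cited results do not decide this, because neither the controls nor the Stokes operator are bounded.

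We show that the best possible regularity is much lower, and we identify it. Our standing assumptions are

$$n\in\{2,3\},\qquad n/8<\alpha\le1/2,\qquad \sigma:=\alpha-\beta\in[0,1/2).$$

They cover all exponents for which the adjoint equation is solved in [3, Theorem 8]. The control operator is invertible, and the initial velocity $\xi$ is deterministic and lies inside the ball. The noise is linear and gains $\kappa\in[0,\alpha]$ powers of $A$. The controls belong to $L^k_{\mathcal F}(\Omega;L^2([0,T];D(A^\beta)))$ with $2\le k<\infty$. The setting of [3] is $\kappa=\alpha$ and $k=2$. Put

$$
\mu=\frac k2\cdot\frac{1-2\sigma}{1+2\kappa}. \tag{2}
$$

We prove the following three results.

- For every such noise, the modulus of continuity of $J_m$ on every ball is at least $c(\log\frac1\varepsilon)^{-\mu}$ (Theorem 1).
- If $\sigma>1/4$, then for every such noise $J_m$ fails to be lower semicontinuous on a dense set (Theorem 2). This always applies to the usual $L^2$ control cost, that is, to $\beta=0$.
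- If $\sigma\le1/4$, the noise is transversal, $\xi\in D(A^{\alpha+1/4})$ and $y_d$ is bounded in time, then the modulus on every ball is at most $C(\log\frac1\varepsilon)^{-\mu}$ (Theorem 3). An example of a transversal noise is $A^{-\kappa}y\,dw$, where $w$ is a real Brownian motion.

Thus the exponent $\mu$ and the threshold $1/4$ are both sharp. To our knowledge, neither has appeared before.

The exponent arises as follows. A pulse of duration $\ell$, in an eigenmode with eigenvalue about $1/\ell$, reaches the sphere with energy of order $\ell^{2\sigma-1}$. Energy of the same order pays for a repelling drift that brings the state back from a distance $\exp(-\ell^{-1-2\kappa})$ to the sphere. A control of bounded norm can afford this on an event of probability about $\ell^{k(1-2\sigma)/2}$. If $\sigma>1/4$, an infinite cascade of modes has finite energy and moves the squared norm faster than the noise does. The state can then touch the sphere exactly and return.

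Two ingredients have classical origins. The repelling drift is that of a Bessel process, see [17, Chapter XI]. The fact that an unbounded drift can make points of a smooth boundary irregular is known for Ornstein-Uhlenbeck processes in Hilbert spaces, see [8] and [10, Chapter 8]. The question here is whether an adapted control of finite energy can steer the nonlinear equation to such a point.

Section 2 collects analytic and stochastic estimates. Section 3 describes the control problem and the properties of the state equation that we need. The two families of controls are constructed in Section 4. Section 5 contains the lower bounds and their consequences for [3], and Section 6 contains the matching upper bound.

## 2 Preliminaries

### 2.1 Functional Background

Let $\mathcal D\subset\mathbb R^n$, $n\in\{2,3\}$, be a smooth bounded domain. Let $H$ be the closure in $(L^2(\mathcal D))^n$ of the divergence free test fields, and let $\Pi$ be the orthogonal projection onto $H$. We write $A=-\Pi\Delta$ for the Stokes operator with no-slip boundary condition, $B(y,z)=\Pi(y\cdot\nabla)z$ and $B(y)=B(y,y)$.

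For $a\in\mathbb R$, set $|x|_a=\|A^ax\|_H$ and $|x|=|x|_0$. The corresponding Hilbert space is $H_a$, so that $H_a=D(A^a)$ for $a\ge0$. The operator $A$ is positive and self adjoint with compact inverse. We use without further comment the spectral estimates

$$
\|A^ae^{-tA}\|\le C_at^{-a}\quad(a\ge0),\qquad \|A^{-a}(e^{-tA}-I)\|\le t^a\quad(0\le a\le1),
$$

and the interpolation inequality $|x|_{(1-s)a+sb}\le|x|_a^{1-s}|x|_b^s$ for $s\in[0,1]$.

The $j$-th eigenvalue of $A$ is asymptotic to a positive multiple of $j^{2/n}$, see [15]. Hence

$$
A\text{ has an eigenvalue in }[1/\ell,2/\ell)\text{ for every sufficiently small }\ell>0. \tag{3}
$$

We also need maximal regularity [11]. For $1<p<\infty$ and $a\in\mathbb R$,

$$
\Big\|\int_0^\cdot e^{-(\cdot-s)A}g(s)\,ds\Big\|_{L^p(0,T;H_{a+1})}\le C_p\|g\|_{L^p(0,T;H_a)}. \tag{4}
$$

**Lemma 1** ([12, Lemma 2.2]). *Let $0\le d<\frac12+\frac n4$ and $a_1,a_2>0$. If $d+a_2>\frac12$ and $d+a_1+a_2\ge\frac n4+\frac12$, then $|B(y,z)|_{-d}\le C|y|_{a_1}|z|_{a_2}$.*

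From now on, $n/8<\alpha\le1/2$. We fix $\delta\in(0,\frac12)$ with $\delta+2\alpha>\frac n4+\frac12$, and put $\rho=\alpha+\delta\in(\frac12,1)$. Since $\alpha+\delta/2>1/2$, Lemma 1 gives

$$
|B(y,z)|_{2a-\delta}\le C_a|y|_{\alpha+a}|z|_{\alpha+a},\qquad 0\le a\le\delta/2. \tag{5}
$$

### 2.2 Stochastic Convolutions

Let $W$ be a $Q$-Wiener process in $H$, where $Q\neq0$ has finite trace, and let $(\mathcal F_t)$ be its augmented filtration. For $t>0$ the probability measure has no atoms on $\mathcal F_t$. We abbreviate $\mathcal L_2=\mathcal L_{(HS)}(Q^{1/2}(H);H)$.

For a predictable $\mathcal L_2$-valued process $\Theta$, let $\mathcal S(t)=\int_0^te^{-(t-s)A}\Theta(s)\,dW(s)$. By [9, Theorem 6.10], a square integrable $\Theta$ yields a continuous version of $\mathcal S$, and

$$
\mathbb E\sup_{s\le t}|\mathcal S(s)|^2\le C\,\mathbb E\int_0^t\|\Theta(s)\|_{\mathcal L_2}^2\,ds. \tag{6}
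$$

For $0<\zeta<\frac12$ and $0<\ell\le T/3$, we measure paths on $[0,3\ell]$ by

$$
[Y]_{\zeta,\ell}=\sup_{t\le3\ell}\big(|Y(t)|+\ell^\zeta|Y(t)|_\zeta\big)+\ell^\zeta\sup_{s<t\le3\ell}\frac{|Y(t)-Y(s)|}{(t-s)^\zeta}.
$$

The next estimates are standard, and the second is a special case of [16]. We include the proof to record the dependence on $\ell$.

**Lemma 2.** *If $\|\Theta\|_{\mathcal L_2}\le1$, then for every $p\in[2,\infty)$*

$$
\mathbb E[\mathcal S]_{\zeta,\ell}^p\le C_{p,\zeta}\,\ell^{p/2},\qquad \mathbb E\int_0^T|\mathcal S(t)|_{1/2}^p\,dt\le C_p .
$$

*Proof.* It suffices to treat large $p$. For $0\le a<\frac12$ and $h=t-s>0$, the Burkholder-Davis-Gundy inequality gives

$$
\mathbb E|\mathcal S(t)-\mathcal S(s)|_a^p\le C\Big(\int_0^hr^{-2a}dr+\int_0^\infty\min\{r^{-a},hr^{-1-a}\}^2dr\Big)^{p/2}\le Ch^{p(1/2-a)}.
$$

Apply Kolmogorov's criterion on $[0,3]$ to $s\mapsto\ell^{a-1/2}A^a\mathcal S(\ell s)$, with $a=0$ and with $a=\zeta$. This proves the first bound.

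Similarly, $\mathbb E|\mathcal S(t)|_{1/2}^p\le C\,\mathbb E\psi(t)^{p/2}$, where

$$
\psi(t)=\sum_{(\lambda,\phi)}\int_0^t\lambda e^{-2\lambda(t-s)}\|\Theta(s)^*\phi\|^2ds
$$

and the sum runs over an orthonormal eigenbasis of $A$. If $w\ge0$ has Hardy-Littlewood maximal function $w^*$, then Fubini's theorem gives $\int_0^T\psi w\le C\int_0^Tw^*$. By duality and the maximal theorem, $\|\psi\|_{L^{p/2}(0,T)}\le C_p$ on every path. ∎

## 3 The Stochastic Navier-Stokes Equations

### 3.1 The Control Problem

The state equation is

$$
dy=-[Ay+B(y)-Fu]\,dt+G(y)\,dW,\qquad y(0)=\xi .
$$

The following assumptions hold throughout the paper.

- The exponents satisfy $\beta,\gamma,\kappa\in[0,\alpha]$, $\sigma=\alpha-\beta<\frac12$ and $2\le k<\infty$.
- The operator $F$ is an isomorphism of $H_\beta$.
- The operator $G\colon H_{\alpha-\kappa}\to\mathcal L_{(HS)}(Q^{1/2}(H);H_\alpha)$ is linear and bounded.
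- The initial value $\xi\in H_\alpha$ is deterministic with $|\xi|_\alpha<m$, and $y_d\in L^2(0,T;H_\gamma)$.

The control space is $\mathcal U_k=L^k_{\mathcal F}(\Omega;L^2([0,T];H_\beta))$, and we always use predictable representatives. For an open ball $\mathcal B\subset\mathcal U_k$, define

$$
\omega_{\mathcal B}(\varepsilon)=\sup\{|J_m(u)-J_m(v)|:\ u,v\in\mathcal B,\ \|u-v\|_{\mathcal U_k}\le\varepsilon\}.
$$

Constants $c,C>0$ may depend on the fixed data, but never on $\ell$ or $\varepsilon$.

We pass to the variables $X=A^\alpha y$, $f=A^\beta Fu$ and $x_0=A^\alpha\xi$. The map $u\mapsto f$ is an isomorphism of $\mathcal U_k$ onto $L^k_{\mathcal F}(\Omega;L^2([0,T];H))$, whose norm we denote by $\|\cdot\|_k$. We call $f$ a control as well.

Let $\pi$ be the radial projection of $H$ onto $\{|x|\le m\}$, and set

$$
N(x)=A^\alpha B(A^{-\alpha}\pi x),\qquad\Gamma(x)=A^\alpha G(A^{-\alpha}\pi x).
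$$

By (5) and the assumption on $G$, the maps $N\colon H\to H_{-\rho}$ and $\Gamma\colon H\to\mathcal L_2$ are bounded and Lipschitz continuous. Moreover,

$$
|N(x)|_{2a-\rho}\le C_a|x|_a^2\quad(0\le a\le\delta/2),\qquad\|\Gamma(x)\|_{\mathcal L_2}\le C|x|_{-\kappa}. \tag{7}
$$

We work with the mild solution $X=X^f$ of

$$
dX=[-AX-N(X)+A^\sigma f]\,dt+\Gamma(X)\,dW,\qquad X(0)=x_0. \tag{8}
$$

Thus $X(t)=e^{-tA}x_0+Z(t)+\mathcal N(t)+\mathcal S(t)$, where $\mathcal S$ is the stochastic convolution of $\Gamma(X)$ and

$$
Z(t)=\int_0^te^{-(t-s)A}A^\sigma f(s)\,ds,\qquad\mathcal N(t)=-\int_0^te^{-(t-s)A}N(X(s))\,ds .
$$

Testing the equation for $Z$ with $A^{1-2\sigma}Z$ gives

$$
|Z(t)|_{1/2-\sigma}^2+\int_0^t|Z|_{1-\sigma}^2\,ds\le\int_0^t|f|^2\,ds. \tag{9}
$$

By (6) and $\frac12<\rho<1$, we also have

$$
\mathbb E\sup_{s\le t}\Big|\int_0^se^{-(s-r)A}\big(g\,dr+\Theta\,dW\big)\Big|^2\le Ct^{2(1-\rho)}\,\mathbb E\sup_{s\le t}\big(|g(s)|_{-\rho}^2+\|\Theta(s)\|_{\mathcal L_2}^2\big). \tag{10}
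$$

The usual contraction argument based on (9) and (10) gives a unique continuous solution of (8), together with

$$
\mathbb E\sup_{t\le T}|X^f(t)-X^g(t)|^2\le C\|f-g\|_2^2. \tag{11}
$$

The same argument allows a bounded Lipschitz feedback that is switched on at a stopping time. Uniqueness is local in two senses. Controls that agree up to a stopping time give solutions that agree up to that time. Controls that agree before $t_0$, and afterwards on an event $E\in\mathcal F_{t_0}$, give solutions that agree on $E$.

Put $\tau^f=\inf\{t:|X^f(t)|>m\}\wedge T$. In [3] only $B$ is truncated, but the two truncated equations coincide in the closed ball. If one solution stays in that ball up to a stopping time, the other equals it up to that time. Hence $\tau^f=\tau_m^u$, and

$$
J_m(u)=\Phi(f)+\frac12\,\mathbb E\int_0^T|u|_\beta^2\,dt,\qquad\Phi(f)=\frac12\,\mathbb E\int_0^{\tau^f}|A^{-\alpha}X^f-y_d|_\gamma^2\,dt .
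$$

The quadratic term is Lipschitz continuous on bounded sets, so it suffices to study $\Phi$. Before the exit time, the integrand of $\Phi$ is bounded by the integrable function $\varphi(t)=C+|y_d(t)|_\gamma^2$. With (11), this gives

$$
|\Phi(f)-\Phi(g)|\le C\|f-g\|_k+\mathbb E\int_{\tau^f\wedge\tau^g}^{\tau^f\vee\tau^g}\varphi(t)\,dt. \tag{12}
$$

### 3.2 Properties of the State

We first show that the nonlinear term is small on short intervals, even for states of high frequency.

**Lemma 3.** *Let $0<\ell\le T/3$ and $0<\zeta<\frac12$. Consider a path on which*

$$
\sup_{t\le3\ell}\big(|X-\mathcal N|+\ell^{\delta/2}|X-\mathcal N|_{\delta/2}\big)\le K .
$$

*On this path, $\sup_{t\le3\ell}|N(X)|_{-\alpha}\le C_K\ell^{-\delta}$ and $[\mathcal N]_{\zeta,\ell}\le C_{K,\zeta}\,\ell^{1-\rho}$.*

*Proof.* Suppose that, for some $a\in[0,\delta/2]$,

$$
\sup_{t\le3\ell}|N(X)|_{2a-\rho}\le C\ell^{-2a}. \tag{13}
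$$

This holds for $a=0$. For $0\le b<1-\rho+2a$ and $t\le3\ell$, it implies

$$
|\mathcal N(t)|_b\le C\ell^{-2a}\int_0^t(t-s)^{2a-\rho-b}\,ds\le C\ell^{1-\rho-b}. \tag{14}
$$

Take $b=\min\{a+(1-\rho)/2,\ \delta/2\}$. Interpolating the hypothesis and using (14), we get $|X|_b\le C_K\ell^{-b}$. By (7), estimate (13) then holds with $b$ in place of $a$. After finitely many steps we reach $a=\delta/2$, which is the first claim.

Now (14) holds for all $b<1-\alpha$, in particular for $b=0$ and $b=\zeta$. Finally, for $s<t\le 3\ell$,

$$
|\mathcal N(t)-\mathcal N(s)|\le(t-s)^\zeta|\mathcal N(s)|_\zeta+C\ell^{-\delta}(t-s)^{1-\alpha}\le C\ell^{1-\rho-\zeta}(t-s)^\zeta .\qquad∎
$$

We measure the gap between the state and the sphere by

$$R(t)=m^2-|X(t)|^2 .$$

**Lemma 4.** *Assume that $\sup_{t\le T}|e^{-tA}x_0+Z(t)|_{\delta/2}<\infty$ almost surely. Then*

$$
dR=\big(b-2\langle A^\sigma X,f\rangle\big)\,dt+dM,
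$$

*where $M$ is a continuous local martingale with $d\langle M\rangle=q\,dt$ and $q=4\|\Gamma(X)^*X\|^2$. Whenever $|X|\le m$,*

$$
-C\le b\le C+3|X|_{1/2}^2 .
$$

*Proof.* By Lemmas 2 and 3 with $\ell=T/3$, almost every path of $N(X)$ is bounded in $H_{-\alpha}$. Hence $A^\sigma f-N(X)\in L^2(0,T;H_{-1/2})$. By (4) and Lemma 2, $X\in L^2(0,T;H_{1/2})$. We may therefore apply Itô's formula to the finite dimensional spectral projections of $X$ and pass to the limit. This gives the stated identity with

$$
b=2|X|_{1/2}^2+2\langle X,N(X)\rangle-\|\Gamma(X)\|_{\mathcal L_2}^2 .
$$

For $|X|\le m$, estimate (7) and interpolation yield

$$
|\langle X,N(X)\rangle|\le C|X|_\alpha|X|_{\delta/2}^2\le C|X|_{1/2}^{2\rho}\le\tfrac12|X|_{1/2}^2+C.\qquad∎
$$

Starting from rest, the state is nearly homogeneous in the control for a short time. This holds regardless of the size of the control.

**Lemma 5.** *Let $x_0=0$. There is $\ell_0>0$ such that, for all $\ell\le\ell_0$, all controls $f$ and all $\varepsilon\in(0,1]$,*

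$$
\mathbb E\sup_{t\le3\ell}\big|X^{(1+\varepsilon)f}(t)-(1+\varepsilon)X^f(t)\big|^2\le C\varepsilon^2\ell^{2(1-\rho)},
$$

*where $C$ does not depend on $f$.*

*Proof.* Write $X=X^f$, $X'=X^{(1+\varepsilon)f}$ and $\Delta=X'-(1+\varepsilon)X$. The control cancels in the equation for $\Delta$. We have $|\pi((1+\varepsilon)x)-\pi x|\le\varepsilon m$ for every $x$, and so $|\pi X'-\pi X|\le|\Delta|+\varepsilon m$. Therefore

$$
|N(X')-(1+\varepsilon)N(X)|_{-\rho}+\|\Gamma(X')-(1+\varepsilon)\Gamma(X)\|_{\mathcal L_2}\le C(|\Delta|+\varepsilon).
$$

Apply (10), and absorb the term containing $\Delta$ for small $\ell$. ∎

The state can also be brought to rest by a bounded control.

**Lemma 6.** *For every $m'<m$ there is $h_0>0$ with the following property. Let $0<h\le h_0$ and $t_0+h\le T$, and suppose that $|X(t_0)|\le m'$ on $E\in\mathcal F_{t_0}$. Then the control can be redefined on $(t_0,t_0+h]\times E$, with $|f|\le C/h$ there, so that*

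$$
\mathbb P\Big(E\cap\Big\{\max_{[t_0,t_0+h]}|X|<m,\ X(t_0+h)=0\Big\}\Big)\ge\tfrac12\mathbb P(E).
$$

*Proof.* Put $\chi(t)=1-(t-t_0)/h$, and solve

$$
d\tilde X=-[A\tilde X+\chi N(\tilde X)]\,dt+\Gamma(\tilde X)\,dW,\qquad\tilde X(t_0)=X(t_0).
$$

By (10), applied to the integrands multiplied by $\mathbf 1_E$,

$$
\mathbb E\Big[\mathbf 1_E\sup_{[t_0,t_0+h]}|\tilde X(t)-e^{-(t-t_0)A}X(t_0)|^2\Big]\le Ch^{2(1-\rho)}\mathbb P(E).
$$

For small $h$, we thus have $\max|\tilde X|<m$ on a subset of $E$ of probability at least $\mathbb P(E)/2$.

On $E$, use the control $f=-h^{-1}A^{-\sigma}\pi\tilde X$. As long as $|\tilde X|\le m$, we have $\chi^2N(\tilde X)=N(\chi\tilde X)$ and $\chi\Gamma(\tilde X)=\Gamma(\chi\tilde X)$. The product rule, applied to each Fourier coefficient, shows that $\chi\tilde X$ solves (8) on $E$ up to that time. Hence $X=\chi\tilde X$ there, and $\chi(t_0+h)=0$. ∎

## 4 Design of Grazing Controls

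In this section $x_0=0$. We write $Y=\mathcal N+\mathcal S$, so that $X=Z+Y$.

**Definition 1.** Let $(g_\ell)$ be a family of controls, defined for all small $\ell>0$, such that $g_\ell$ vanishes after time $3\ell$. Let $\varepsilon_\ell\in[0,1]$. We call the family *grazing with gaps $\varepsilon_\ell$* if the solutions $X=X^{g_\ell}$ satisfy the following conditions.

- (G1) $\int_0^{3\ell}|g_\ell|^2dt\le C\ell^{2\sigma-1}$ almost surely.
- (G2) $\mathbb P\big(\max_{t\le3\ell}|X(t)|\ge(1-\varepsilon_\ell/4)m\big)\to1$ as $\ell\to0$.
- (G3) $\mathbb P\big(\max_{t\le3\ell}|X(t)|\le m,\ |X(3\ell)|\le m/2\big)\ge\frac12$ for all small $\ell$.

A slight amplification of a grazing control forces an exit. Here $(1+\varepsilon)g_\ell$ always means a multiple of the stochastic process $g_\ell$, even if that process was constructed by feedback.

**Lemma 7.** *For a grazing family,*

$$
\mathbb P\Big(\max_{t\le3\ell}|X^{(1+\varepsilon)g_\ell}(t)|>m\Big)\to1\quad\text{as }\ell\to0,
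$$

*uniformly in $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon_\ell$.*

*Proof.* We have $(1+\varepsilon)(1-\varepsilon_\ell/4)\ge1+\varepsilon/2$. By Lemma 5, the supremum of $|X^{(1+\varepsilon)g_\ell}-(1+\varepsilon)X^{g_\ell}|$ on $[0,3\ell]$ is less than $\varepsilon m/2$ with probability at least $1-C\ell^{2(1-\rho)}$. Now use (G2). ∎

### 4.1 Approaching the Sphere

**Proposition 1.** *There is a grazing family with gaps $\varepsilon_\ell=4\exp(-\ell^{-1-2\kappa})$.*

*Proof.* Put $L=\ell^{-1-2\kappa}$. By (3), there is a unit eigenvector $\phi$ with eigenvalue $\lambda\in[1/\ell,2/\ell)$. We use a control of the form $g_\ell=\lambda^{-\sigma}h(t)\phi$. Then $Z=z\phi$, where $z'+\lambda z=h$.

*Step 1: Constants.* For every control, (10) shows that the event

$$\Omega_\ell=\Big\{\sup_{t\le3\ell}|Y|<m/16\Big\}$$

has probability at least $1-C\ell^{2(1-\rho)}$. On $[0,3\ell]$ we also have $|\mathcal N|_{-\kappa}\le C\ell^{1-\rho+\kappa}$. Since $\kappa\le\frac12$, estimate (6) gives $\mathbb E\sup_{t\le 3\ell}|\mathcal S|_{-\kappa}^2\le C\ell\le C\ell^{2\kappa}$. Hence there is $K$, independent of $\ell$ and of the control, such that

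$$
\mathbb P\Big(\sup_{t\le3\ell}|Y|_{-\kappa}\ge K\ell^\kappa\Big)\le\tfrac1{10}. \tag{15}
$$

If $|X|\le m$, $|z|\le2m$ and $|Y|_{-\kappa}\le K\ell^\kappa$, then (7) gives $q\le C_1\ell^{2\kappa}$ for a fixed $C_1>0$. We set $\nu=2C_1\ell^{2\kappa}/m$.

*Step 2: The control.* First choose $h$ so that $z(t)=2mt/\ell$, up to the time

$$
\theta=\inf\{t:R(t)\le m^2e^{-L}\}\wedge\ell .
$$

During this phase, $|h|\le6m/\ell$. Let $E=\{R(\theta)=m^2e^{-L}\}\in\mathcal F_\theta$. Outside $E$, put $\theta'=\theta$. On $E$, continue with the bounded Lipschitz feedback

$$
h=-\frac{\nu}{\max\{R,\ m^2e^{-20L}\}},
$$

and consider the process

$$
V(t)=\log\frac{m^2}{R(t)}+\frac{m\nu}4\int_\theta^t\frac{ds}{R(s)^2},\qquad V(\theta)=L .
$$

Let $\theta'$ be the first time $t\ge\theta$ at which one of the following holds:

$$
|X|\le\tfrac m2,\qquad t=\theta+\ell,\qquad|Y|\ge\tfrac m{16},\qquad|Y|_{-\kappa}\ge K\ell^\kappa,\qquad V\ge20L. \tag{16}
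$$

After $\theta'$, set $h=0$.

On $E$, both terms of $V$ are nonnegative and $V\le20L$ on $[\theta,\theta']$. Thus $R\ge m^2e^{-20L}$ and $h=-\nu/R$ on this interval. It follows that

$$
\int_0^{3\ell}h^2\,dt\le\frac{36m^2}\ell+\frac{80\nu L}m\le\frac C\ell .
$$

Since $\lambda^{-2\sigma}\le\ell^{2\sigma}$, this proves (G1).

*Step 3: The barrier.* On $[\theta,\theta')$ we have $|z|\ge|X|-|Y|>7m/16$. Since $z(\theta)\ge0$ and $z$ is continuous, $z$ is positive there. Moreover, $z'\le-\lambda z$. Consequently,

$$z\le2m,\qquad \langle X,\phi\rangle\ge\frac{3m}8,\qquad q\le\frac{m\nu}2 .$$

By Lemma 4, the drift of $R$ is at least $3m\nu/(4R)-C$. By Itô's formula, the drift of $V$ is therefore at most

$$
\frac CR-\frac{3m\nu}{4R^2}+\frac q{2R^2}+\frac{m\nu}{4R^2}\le\frac CR-\frac{m\nu}{4R^2}\le\frac{C^2}{m\nu}.
$$

The integrand of the martingale part is bounded. Since $\ell/\nu\le C\ell^{1-2\kappa}\le C$, we obtain $\mathbb E[\mathbf 1_EV(\theta')]\le L+C\le2L$ for small $\ell$. Hence

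$$
\mathbb P\big(E\cap\{V(\theta')\ge20L\}\big)\le\tfrac1{10}. \tag{17}
$$

*Step 4: Conclusion.* On $\Omega_\ell$ we cannot have $\theta=\ell$, since this would give $|X(\theta)|\ge2m-m/16$. Thus $\Omega_\ell\subset E$. On $E$ we have $|X(\theta)|\ge(1-e^{-L})m$, which proves (G2).

Remove from $\Omega_\ell$ the events in (15) and (17). The remaining event has probability at least $4/5-o(1)$. On it, $\theta'$ is determined by one of the first two conditions in (16). Under the second condition,

$$
|X(\theta')|\le e^{-1}z(\theta)+\frac m{16}\le\frac{17m}{16e}+\frac m{16}<\frac m2 .
$$

So in both cases $|X(\theta')|\le m/2$ and $|z(\theta')|\le9m/16$. After $\theta'\le2\ell$, the coefficient $z$ decays at the rate $\lambda\ge1/\ell$. Therefore $|X|\le5m/8$ on $[\theta',3\ell]$, and $|X(3\ell)|<m/2$. Since $R>0$ on $[0,\theta']$, this proves (G3). ∎

### 4.2 Touching the Sphere

**Proposition 2.** *If $\sigma>\frac14$, there is a grazing family with gaps $\varepsilon_\ell=0$.*

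*Proof.* Since $\sigma>\frac14$, we can fix $\eta$ with

$$\max\{1-2\sigma,\ \delta\}<\eta<\tfrac12 .$$

For $j\ge0$, put $\ell_j=2^{-j}\ell$ and $d_j=2^{-j\eta}m^2$. By (3), there are unit eigenvectors $\phi_j$ with eigenvalues $\lambda_j\in[1/\ell_j,2/\ell_j)$. These eigenvalues are distinct, so the $\phi_j$ are orthogonal.

*Step 1: The control.* We prescribe $Z=\sum_jz_j\phi_j$ by using the control

$$g_\ell=\sum_j\lambda_j^{-\sigma}(z_j'+\lambda_jz_j)\phi_j .$$

Let $\theta_0=0$. In stage $j$, the coefficients $z_i$ with $i<j$ are held constant, those with $i>j$ are zero, and

$$
z_j(t)=2\sqrt{d_j}\,\frac{t-\theta_j}{\ell_j}.
$$

The stage lasts from $\theta_j$ until

$$
\theta_{j+1}=\inf\{t\ge\theta_j:R(t)\le d_{j+1}\}\wedge(\theta_j+\ell_j).
$$

This recursion is well defined. Indeed, $\theta_{j+1}$ can be read from the solution in which stage $j$ runs for the full time $\ell_j$. By local uniqueness, changing the control after $\theta_{j+1}$ does not affect the earlier solution.

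Put $a_j=z_j(\theta_{j+1})$, and let $\theta=\lim_j\theta_j\le2\ell$. After the stopping time $\theta$, set

$$
z_j(t)=a_j\Big(1-\frac{t-\theta}{\ell_j}\Big)^+ .
$$

Each $z_j$ is adapted, takes values in $[0,2\sqrt{d_j}]$, and has Lipschitz constant at most $2\sqrt{d_j}/\ell_j$. Since $\theta-\theta_j\le2\ell_j$, it vanishes outside $[\theta_j,\theta_j+3\ell_j]$. Also, $Z=0$ after time $\theta+\ell\le3\ell$. As $\eta>1-2\sigma$,

$$
\int_0^{3\ell}|g_\ell|^2dt\le108\sum_jd_j\ell_j^{2\sigma-1}=108\,m^2\ell^{2\sigma-1}\sum_j2^{j(1-2\sigma-\eta)}\le C\ell^{2\sigma-1}.
$$

This proves (G1).

*Step 2: The remainder.* Since $\eta>\delta$, we have $|Z|+\ell^{\delta/2}|Z|_{\delta/2}\le C$ on every path. By interpolation, Lemma 3 applies with a fixed $K$ on the event $\{[\mathcal S]_{\eta,\ell}\le1\}$. Together with Lemma 2, it shows that

$$
[Y]_{\eta,\ell}\to0\quad\text{in probability as }\ell\to0. \tag{18}
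$$

The bounds on $z_j$ give $|z_j(t)-z_j(s)|\le2\sqrt{d_j}\,(|t-s|/\ell_j)^\eta$. Hence $|Z(t)-Z(s)|_{-\eta}\le C|t-s|^\eta$. Write

$$
|X|^2=\sum_jz_j^2+\Xi,\qquad\Xi=2\langle Z,Y\rangle+|Y|^2 .
$$

If $[Y]_{\eta,\ell}\le\iota\le1$, then for $s,t\le3\ell$

$$
|\Xi(t)-\Xi(s)|\le2|Z(t)-Z(s)|_{-\eta}|Y(t)|_\eta+C|Y(t)-Y(s)|\le C\iota\Big(\frac{|t-s|}\ell\Big)^\eta .
$$

Put $c_0=(1-2^{-\eta})/3$. We can fix $\iota\le\min\{1,m/2\}$, independently of $\ell$, so that on $\Omega_\ell'=\{[Y]_{\eta,\ell}\le\iota\}$

$$
|\Xi(t)-\Xi(s)|\le c_0d_j\quad\text{whenever }j\ge0\text{ and }|t-s|\le2\ell_j. \tag{19}
$$

By (18), $\mathbb P(\Omega_\ell')\to1$. We argue on this event for the rest of the proof.

*Step 3: The ascent.* We show by induction that $R(\theta_j)=d_j$. This is true for $j=0$. If it holds for $j$, then on $[\theta_j,\theta_{j+1}]$

$$
d_{j+1}\le R(t)=d_j-z_j(t)^2-\big(\Xi(t)-\Xi(\theta_j)\big).
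$$

If $\theta_{j+1}=\theta_j+\ell_j$, the right hand side at that time is at most $(c_0-3)d_j<0$, which is impossible. Hence $R(\theta_{j+1})=d_{j+1}$. The same identity and (19) give

$$
a_j^2\ge d_j-d_{j+1}-c_0d_j=2c_0d_j .
$$

In particular, $R>0$ on $[0,\theta)$, and $R(\theta)=0$ by continuity.

*Step 4: The descent.* Let $0<t-\theta\le\ell$, and choose $j\ge1$ with $\ell_j<t-\theta\le2\ell_j$. Then $z_j(t)=0$, and $0\le z_i(t)\le a_i$ for every $i$. Therefore

$$
R(t)=\sum_i\big(a_i^2-z_i(t)^2\big)-\big(\Xi(t)-\Xi(\theta)\big)\ge a_j^2-c_0d_j>0 .
$$

On $[\theta+\ell,3\ell]$ we have $|X|=|Y|\le m/2$.

Thus $\max_{t\le3\ell}|X(t)|=m$ and $|X(3\ell)|\le m/2$ on $\Omega'_\ell$. This proves (G2) and (G3). ∎

**Remark 1.** The only properties of $\Gamma$ used in Proposition 2 and Lemma 7 are boundedness and Lipschitz continuity. Hence, for $\xi=0$ and $\sigma>\frac14$, the map $u\mapsto\tau_m^u$ is discontinuous in probability for every Lipschitz noise coefficient $G\colon H_\alpha\to\mathcal L_{(HS)}(Q^{1/2}(H);H_\alpha)$. This includes additive noise acting on all modes.

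## 5 Lower Bounds for the Cost Functional

We return to a general initial value with $|x_0|<m$. First, we show that a small change of any control brings the fluid to rest with positive probability.

**Lemma 8.** *For every control $f_0$ and every $r>0$, there are a control $\bar f$ with $\|\bar f-f_0\|_k<r$, a time $t_1\in(0,T/2]$ and an event $E_*\in\mathcal F_{t_1}$ of positive probability such that, on $E_*$,*

$$
\max_{t\le t_1}|X^{\bar f}(t)|<m,\qquad X^{\bar f}(t_1)=0,\qquad\bar f=0\text{ on }(t_1,T].
$$

*Proof.* Fix $m'\in(|x_0|,m)$. By continuity of the paths, there is $t_0\in(0,T/4]$ such that $\{\max_{t\le t_0}|X^{f_0}|\le m'\}$ has positive probability. Fix $h\le T/4$ as in Lemma 6, and put $t_1=t_0+h$.

Let $E\in\mathcal F_{t_0}$ be a subset of this event with positive probability. On $E$, replace $f_0$ by the control of Lemma 6 on $(t_0,t_1]$, and by zero afterwards. Lemma 6 provides $E_*$. Moreover,

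$$\|\bar f-f_0\|_k\le\|\mathbf 1_Ef_0\|_k+Ch^{-1/2}\mathbb P(E)^{1/k},$$

which is less than $r$ if $\mathbb P(E)$ is small. ∎

Fix $\bar f$, $t_1$ and $E_*$ as in Lemma 8. Let $g$ be a control on $(t_1,T]$ that is adapted to the increments of $W$ after $t_1$. We write $\Psi(g)$ for the analogue of $\Phi(g)$ for the equation started from zero at time $t_1$.

**Lemma 9.** *Suppose that there is a grazing family with gaps $\varepsilon_\ell$. Then there is $c_*>0$ with the following property. For all small $\ell$, there is a control $\hat g_\ell$ as above, with $\|\hat g_\ell\|_k^2\le C\ell^{2\sigma-1}$, such that*

$$
\Delta_\ell(\varepsilon):=\Psi(\hat g_\ell)-\Psi((1+\varepsilon)\hat g_\ell)\ge c_*\quad\text{for all }\varepsilon\in(0,1]\text{ with }\varepsilon\ge\varepsilon_\ell .
$$

*Proof.* We first find a constant control $f_*$ whose stopped tracking cost $c_1$, starting from zero at time $3T/4$, is positive. If $y_d$ does not vanish almost everywhere on $(3T/4,T)$, take $f_*=0$. Otherwise, take a unit eigenvector $f_*$ with eigenvalue $\lambda$. Zero cost would force $X=0$ up to the exit time $\tau>3T/4$. Testing (8) with $f_*$ would then give $\lambda^\sigma(\tau-3T/4)=0$, a contradiction.

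Let $3\ell\le T/8$. We define $\hat g_\ell$ in three parts, and set it to zero elsewhere.

1. On $(t_1,t_1+3\ell]$, use the grazing control, shifted in time.
2. On the event in (G3), continue with the control of Lemma 6, for $m'=m/2$ and a fixed $h\le T/8$.
3. On $(3T/4,T]$, use $f_*$.

The norm bound follows from (G1), because the last two parts are bounded independently of $\ell$. Zero is an equilibrium of the uncontrolled equation. Hence, with probability at least $1/4$, the state has not exited and is at rest at time $3T/4$. By independence of the increments of $W$, we get $\Psi(\hat g_\ell)\ge c_1/4$.

On the other hand, Lemma 7 gives

$$
\Psi((1+\varepsilon)\hat g_\ell)\le\int_{t_1}^{t_1+3\ell}\varphi\,dt+o(1)\int_0^T\varphi\,dt\longrightarrow0
$$

as $\ell\to0$, uniformly in the stated range of $\varepsilon$. Take $c_*=c_1/8$. ∎

These controls can be inserted on small events. Let $E_j\in\mathcal F_{t_1}$ be finitely or countably many disjoint subsets of $E_*$. Choose small parameters $\ell_j$, and put $g=\sum_j\mathbf 1_{E_j}\hat g_{\ell_j}$. Independence gives

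$$
\|g\|_k^k\le C\sum_j\mathbb P(E_j)\,\ell_j^{-k(1-2\sigma)/2}. \tag{20}
$$

If this sum is finite, independence and local uniqueness give

$$
\Phi(\bar f+g)-\Phi(\bar f+(1+\varepsilon)g)=\sum_j\mathbb P(E_j)\,\Delta_{\ell_j}(\varepsilon). \tag{21}
$$

**Theorem 1.** *Let the assumptions of Section 3.1 hold, and let $\mu$ be given by (2). For every open ball $\mathcal B\subset\mathcal U_k$ there is $c>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$
\omega_{\mathcal B}(\varepsilon)\ge c\Big(\log\frac1\varepsilon\Big)^{-\mu}.
$$

*Proof.* By Lemma 8, we may assume that $\bar f$ corresponds to a point of $\mathcal B$. Use the family of Proposition 1, and choose $\ell$ so that $\varepsilon_\ell=\varepsilon$. Then $\ell^{-k(1-2\sigma)/2}=(\log\frac4\varepsilon)^\mu$.

Take $E\subset E_*$ in $\mathcal F_{t_1}$ with $\mathbb P(E)=c'(\log\frac4\varepsilon)^{-\mu}$, and put $g=\mathbf 1_E\hat g_\ell$. By (20), $\|g\|_k^k\le Cc'$. Let $u$ and $v$ correspond to $\bar f+g$ and $\bar f+(1+\varepsilon)g$. For a small $c'>0$, independent of $\varepsilon$, both lie in $\mathcal B$ and $\|u-v\|_{\mathcal U_k}\le\varepsilon$. By (21) and Lemma 9,

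$$
J_m(u)-J_m(v)\ge c_*c'\Big(\log\frac4\varepsilon\Big)^{-\mu}-C\varepsilon.\qquad∎
$$

**Theorem 2.** *Let the assumptions of Section 3.1 hold, and let $\alpha-\beta>\frac14$. Every open ball of $\mathcal U_k$ contains a control $u$ for which there is $v\in\mathcal U_k$ with*

$$
\limsup_{\varepsilon\downarrow0}J_m(u+\varepsilon v)<J_m(u).
$$

*Proof.* Choose $\bar f$ as in the previous proof. Use the family of Proposition 2, and fix one small $\ell$. Put $g=\mathbf 1_E\hat g_\ell$, where $E\subset E_*$ belongs to $\mathcal F_{t_1}$ and has small positive probability. Then the control $u$ corresponding to $\bar f+g$ lies in the ball. By (21) and Lemma 9,

$$
\Phi(\bar f+g+\varepsilon g)\le\Phi(\bar f+g)-c_*\mathbb P(E)\quad\text{for all }\varepsilon\in(0,1].
$$

Let $v$ be the control corresponding to $g$. ∎

We say that a function $J$ is *Hölder continuous at $u$* if $|J(v)-J(u)|=O(\|v-u\|^a)$ as $v\to u$, for some $a>0$.

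**Corollary 1.** *Under the assumptions of Section 3.1, the following statements hold.*

*(i) The points at which $J_m$ is Hölder continuous form a meager subset of $\mathcal U_k$. In particular, so do its points of Fréchet differentiability.*

*(ii) Every open ball contains a control $u$ for which there is $v\in\mathcal U_k$ such that $\varepsilon\mapsto J_m(u+\varepsilon v)$ is not Hölder continuous at $0$. In particular, $J_m$ is not Gâteaux differentiable at $u$.*

*Proof.* (i) Let $M_j$ be the set of all $u$ such that $|J_m(v)-J_m(u)|\le j\|v-u\|_{\mathcal U_k}^{1/j}$ whenever $\|v-u\|_{\mathcal U_k}\le1/j$. Every point of Hölder continuity lies in some $M_j$. If $M_j$ were dense in a ball $\mathcal B$, the triangle inequality would give $\omega_{\mathcal B}(\varepsilon)\le2j(2\varepsilon)^{1/j}$ for small $\varepsilon$. This contradicts Theorem 1, so each $M_j$ is nowhere dense.

(ii) Choose $\bar f$ as before, and use the family of Proposition 1. We construct $g$, and let $u$ and $v$ correspond to $\bar f+g$ and $g$.

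Suppose that, for some small $\ell$, there is no $a>0$ with $\Delta_\ell(\varepsilon)=O(\varepsilon^a)$ as $\varepsilon\downarrow0$. Then $g=\mathbf 1_E\hat g_\ell$ with small $\mathbb P(E)>0$ proves the claim.

Otherwise, every $\Delta_\ell(\varepsilon)$ decays faster than any power of $1/\log\frac1\varepsilon$. Fix a small $c'>0$. We choose $\ell_j\downarrow0$ recursively, writing $\varepsilon_j=\varepsilon_{\ell_j}$ and $p_j=c'2^{-j}(\log\frac4{\varepsilon_j})^{-\mu}$, so that

$$
p_j\ge\varepsilon_j^{1/j},\qquad\sum_{i<j}p_i|\Delta_{\ell_i}(\varepsilon_j)|\le\tfrac12c_*p_j .
$$

Take disjoint events $E_j\subset E_*$ in $\mathcal F_{t_1}$ with $\mathbb P(E_j)=p_j$, and put $g=\sum_j\mathbf 1_{E_j}\hat g_{\ell_j}$. By (20), $\|g\|_k^k\le Cc'$, so $u$ lies in the ball. Lemma 9 gives $\Delta_{\ell_i}(\varepsilon_j)\ge c_*$ for all $i\ge j$. Hence, at $\varepsilon=\varepsilon_j$, the difference in (21) is at least $\frac12c_*\varepsilon_j^{1/j}$. ∎

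**Remark 2.** For $\kappa=\alpha$ and $k=2$, our data satisfy the assumptions of [3]. Corollary 1 therefore contradicts the differentiability statements [3, Theorem 7 and Corollaries 2–4]. By (12), it also contradicts the estimate $\mathbb P(\tau_m^u\ne\tau_m^{u+\varepsilon v})=o(\varepsilon)$ in [3, Lemma 9]. For $\sigma>\frac14$, Theorem 2 contradicts [3, Lemma 8] as well. The sufficient optimality condition used in [3] requires differentiability in a neighborhood of the optimal control, and under our assumptions no such neighborhood exists.

These conclusions concern the cost functional on open sets of controls. They do not decide whether a particular minimizer exists or satisfies a particular optimality system.

## 6 The Matching Upper Bound

Let $(h_j)$ be an orthonormal basis of $Q^{1/2}(H)$. We call $G$ *transversal* if there is $c>0$ such that

$$
\sum_j\langle A^\alpha G(y)h_j,A^\alpha y\rangle^2\ge c\,|y|_{\alpha-\kappa/2}^4\quad\text{for all }y\in H_\alpha. \tag{22}
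$$

For example, $G(y)h=\langle h,h_1\rangle_{Q^{1/2}(H)}A^{-\kappa}y$ satisfies both (22) and the assumptions of Section 3.1. It corresponds to the noise $A^{-\kappa}y\,dw$. For $\kappa=\alpha$, it belongs to the class considered in [3].

The next lemma controls both the drift and the quadratic variation of $R$ by one random frequency. We write $\tilde b=b-2\langle A^\sigma X,f\rangle$ for the full drift in Lemma 4.

**Lemma 10.** *Let $\sigma\le\frac14$ and $x_0\in H_{1/4}$, and let $G$ be transversal. For every control $f$ there is a random variable $\Lambda_f\ge1$ such that*

$$
\mathbb E\Lambda_f^{k(1-2\sigma)/2}\le C(1+\|f\|_k^k),\qquad\int_0^{\tau^f}\tilde b^2\,dt\le C\Lambda_f .
$$

*Moreover, $q(t)\ge c\Lambda_f^{-2\kappa}$ whenever $t\le\tau^f$ and $|X(t)|\ge m/2$. The constants do not depend on $f$.*

*Proof.* Put $\tau=\tau^f$, $\mathcal E=\int_0^T|f|^2dt$ and $Y_0(t)=e^{-tA}x_0+\mathcal S(t)$. Define

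$$
\Lambda=\Lambda_f=1+\mathcal E^{1/(1-2\sigma)}+\sup_{t\le T}|Y_0|_{1/4}^4+\int_0^T|Y_0|_{1/2}^4\,dt .
$$

The inequality $|x|_{1/2}^4\le|x|_{1/4}^2|x|_{3/4}^2$ gives $\int_0^T|e^{-tA}x_0|_{1/2}^4dt\le|x_0|_{1/4}^4$. The moment bound now follows from Lemma 2.

Set

$$
S=\sup_{t\le\tau}|X|_{1/4},\qquad D=\Big(\int_0^\tau|X|_{1/2}^4\,dt\Big)^{1/4}.
$$

Both are finite almost surely. Indeed, (9) and $\sigma\le\frac14$ give $Z\in L^\infty(0,T;H_{1/4})\cap L^2(0,T;H_{3/4})$, and hence $Z\in L^4(0,T;H_{1/2})$. Lemmas 3 and 4 therefore apply. Lemma 3 and (4) give $\mathcal N\in L^\infty(0,T;H_{1/4})\cap L^4(0,T;H_{1/2})$.

We claim that

$$
S^4+D^4\le C\Lambda. \tag{23}
$$

On $[0,\tau]$, estimate (7) gives $|N(X)|_{-\alpha}\le C|X|_{1/2}^{2\delta}$. With $p=2/\delta>4$, the norm of $N(X)$ in $L^p(0,\tau;H_{-\alpha})$ is thus at most $CD^{2\delta}$. We have $1-\alpha\ge\frac12$ and $\frac14+\alpha<1-\frac1p$. So (4) and Hölder's inequality yield

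$$
\|\mathcal N\|_{L^4(0,\tau;H_{1/2})}+\sup_{t\le\tau}|\mathcal N|_{1/4}\le CD^{2\delta}. \tag{24}
$$

Split $X$ pathwise into its spectral parts below and above $\Lambda$. Use $|X|\le m$ for the lower part. For the upper part, use $X=Z+Y_0+\mathcal N$ with (9) and (24). This gives

$$
S\le m\Lambda^{1/4}+\Lambda^{\sigma-1/4}\mathcal E^{1/2}+\Lambda^{1/4}+CD^{2\delta}\le C(\Lambda^{1/4}+D^{2\delta}). \tag{25}
$$

By interpolation and Young's inequality,

$$
\mathcal E\sup_{t\le\tau}|X|_\sigma^2\le C\Lambda^{1-2\sigma}S^{8\sigma}\le C(\Lambda+S^4). \tag{26}
$$

Next, $|X|_{1/2}^2\le|X|_\sigma|Z|_{1-\sigma}+|X|_{1/2}|Y_0+\mathcal N|_{1/2}$, and therefore

$$
|X|_{1/2}^2\le2|X|_\sigma|Z|_{1-\sigma}+|Y_0+\mathcal N|_{1/2}^2 .
$$

Square this inequality and integrate. By (9) and (24)–(26), we obtain $D^4\le C(\Lambda+D^{8\delta})$. Since $8\delta<4$ and $\Lambda\ge1$, it follows that $D^4\le C\Lambda$. Together with (25), this proves (23).

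Lemma 4, (23) and (26) now give

$$
\int_0^\tau\tilde b^2dt\le C\Big(1+D^4+\mathcal E\sup_{t\le\tau}|X|_\sigma^2\Big)\le C\Lambda .
$$

Finally, (22) gives $q\ge c|X|_{-\kappa/2}^4$ on $[0,\tau]$. By interpolation, $|X|^{1+2\kappa}\le|X|_{-\kappa/2}|X|_{1/4}^{2\kappa}$. If $|X|\ge m/2$, we conclude that $q\ge cS^{-8\kappa}\ge c\Lambda^{-2\kappa}$. ∎

**Theorem 3.** *In addition to the assumptions of Section 3.1, let $\alpha-\beta\le\frac14$ and $\xi\in D(A^{\alpha+1/4})$, and let $G$ be transversal. For every open ball $\mathcal B\subset\mathcal U_k$ there is $C>0$ such that*

$$
\mathbb E|\tau_m^u-\tau_m^v|\le C\Big(\log\frac1\varepsilon\Big)^{-\mu}
$$

*whenever $u,v\in\mathcal B$, $0<\varepsilon\le\frac12$ and $\|u-v\|_{\mathcal U_k}\le\varepsilon$. If also $y_d\in L^\infty(0,T;H_\gamma)$, then $\omega_{\mathcal B}(\varepsilon)\le C(\log\frac1\varepsilon)^{-\mu}$.*

*Proof.* It suffices to treat small $\varepsilon$. Let $f$ and $g$ correspond to $u$ and $v$. By symmetry, we only need to estimate $\mathbb E(\tau^g-\tau^f)^+$. The processes $X$, $R$, $\tilde b$ and $q$ below belong to $g$. Put

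$$
\theta=\tau^f\wedge\tau^g,\qquad\theta'=\inf\{t\ge\theta:|X(t)|\le m/2\}\wedge\tau^g,\qquad E=\{\tau^f<\tau^g\}\in\mathcal F_\theta .
$$

On $E$ we have $|X^f(\theta)|=m$. Hence (11) gives $\mathbb E[\mathbf 1_ER(\theta)]\le C\varepsilon$.

For $t\in[\theta,\theta']$, define

$$
I(t)=\int_\theta^t\frac{\tilde b^2}q\,ds,\qquad V(t)=(R(t)+\varepsilon)^{1/2}e^{-I(t)} .
$$

By Lemma 10, $I(\theta')\le C\Lambda_g^{1+2\kappa}<\infty$. By Itô's formula, the drift of $V$ is

$$
V\Big(\frac{\tilde b}{2(R+\varepsilon)}-\frac q{8(R+\varepsilon)^2}-\frac{\tilde b^2}q\Big)\le-\frac{Vq}{16(R+\varepsilon)^2}.
$$

Thus

$$
U(t)=V(t)+\int_\theta^t\frac{Vq}{16(R+\varepsilon)^2}\,ds
$$

is a nonnegative local supermartingale on $[\theta,\theta']$. By Fatou's lemma and Jensen's inequality,

$$
\mathbb E[\mathbf 1_EU(\theta')]\le\mathbb E\big[\mathbf 1_E(R(\theta)+\varepsilon)^{1/2}\big]\le C\varepsilon^{1/2}. \tag{27}
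$$

Fix a number $\Lambda\ge1$, and consider the event $E\cap\{\Lambda_g\le\Lambda\}$. If $\theta'<\tau^g$, then $R(\theta')\ge3m^2/4$, and so

$$U(\theta')\ge c\exp(-C\Lambda^{1+2\kappa}).$$

If $\theta'=\tau^g$, the integral term gives

$$U(\theta')\ge c\Lambda^{-2\kappa}\exp(-C\Lambda^{1+2\kappa})\,(\tau^g-\tau^f).$$

In both cases, $\tau^g-\tau^f\le C\exp(C_2\Lambda^{1+2\kappa})\,U(\theta')$ for a fixed $C_2>0$. By (27) and the moment bound in Lemma 10,

$$
\mathbb E(\tau^g-\tau^f)^+\le C\Lambda^{-k(1-2\sigma)/2}+C\exp(C_2\Lambda^{1+2\kappa})\,\varepsilon^{1/2}.
$$

Choose $\Lambda$ so that $C_2\Lambda^{1+2\kappa}=\frac14\log\frac1\varepsilon$. The right hand side is then at most $C(\log\frac1\varepsilon)^{-\mu}+C\varepsilon^{1/4}$, which proves the first claim. If $y_d$ is bounded, so is $\varphi$, and the second claim follows from (12). ∎

**Corollary 2.** *Under all the assumptions of Theorem 3, including the boundedness of $y_d$, every open ball $\mathcal B\subset\mathcal U_k$ satisfies*

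$$
\omega_{\mathcal B}(\varepsilon)\ \asymp\sup_{\substack{u,v\in\mathcal B\\ \|u-v\|_{\mathcal U_k}\le\varepsilon}}\mathbb E|\tau_m^u-\tau_m^v|\ \asymp\ \Big(\log\frac1\varepsilon\Big)^{-\frac k2\cdot\frac{1-2(\alpha-\beta)}{1+2\kappa}}\qquad\text{as }\varepsilon\downarrow0 .
$$

*Proof.* Combine Theorems 1 and 3 with (12). ∎

## 7 Conclusion

We determined the best modulus of continuity that a linear noise can give to the stopped cost functional (1), for an invertible control operator and $n/8<\alpha\le1/2$. For $\alpha-\beta\le1/4$ it is the power $(\log\frac1\varepsilon)^{-\mu}$ given by (2). It is attained by transversal noise when $\xi\in D(A^{\alpha+1/4})$ and the target is bounded in time. For $\alpha-\beta>1/4$ there is no modulus of continuity on any ball. Raising the level $m$ changes neither conclusion, and higher moments of the controls only increase the power of the logarithm. In this setting, optimality conditions therefore cannot be based on differentiability of the cost functional on an open set of controls.

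Our constructions use control forces on the whole domain. The corresponding question for localized or boundary controls remains open.
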